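\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Approximating the Held--Karp Bound for Metric TSP in\\ $\tO(m+n/\eps^2)$ Work and $\tO(1/\eps)$ Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized parallel algorithm that computes a $(1+\eps)$-approximation to the Held--Karp bound of an undirected graph with $n$ vertices and $m$ edges in $\tO(m+\min\{m/\eps,\,n/\eps^2\})$ work and $\tO(1/\eps)$ depth. Koh, Weinstein and Yingchareonthawornchai obtained $\tO(m/\eps^4)$ work and $\tO(1/\eps^4)$ depth, and the sequential algorithm of Chekuri and Quanrud takes $\tO(m/\eps^2)$ time. The new bound separates the number of edges from the accuracy: the work is $\tO(m)$ for every $\eps\ge\sqrt{n/m}$.

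The algorithm performs $\tO(1/\eps)$ multiplicative weight updates on a working set of $\tO(n/\eps)$ edges, and examines each of the other edges only polylogarithmically many times on average. Two facts make this possible. The accumulated dual slack of a typical edge is almost monotone in time. Also, after uncrossing, the dual solution acts on large blocks of vertex pairs like a pair of vertex potentials.
\end{abstract}

\section{Introduction}

An instance of the metric Traveling Salesman Problem is a connected undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges and costs $c\in\R^E_{>0}$. One seeks a cheapest closed walk through all the vertices. The standard lower bound on its cost is the \emph{Held--Karp bound} \cite{HK70}, the optimal value of the subtour elimination LP \cite{DFJ54} on the shortest-path metric of $G$. Exact solvers are built around this LP, and so are approximation algorithms such as \cite{KKO21}.

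\paragraph{The Cut Covering LP.}
The bound can be computed without forming the metric. Let
\begin{equation}\label{lp}
\OPT:=\min\bigl\{c^\top y \;:\; y(\delta(S))\ge 1\ \ \forall\,\emptyset\subsetneq S\subsetneq V,\quad y\in\R^E_{\ge0}\bigr\},
\end{equation}
where $\delta(S)$ is the set of edges with exactly one end in $S$. We call a feasible $y$ a \emph{cover}. The Held--Karp bound equals $2\,\OPT$ \cite{MMP90,GB93}. Up to scaling, \eqref{lp} is also the LP relaxation of the $k$-edge-connected spanning multi-subgraph problem.

\paragraph{Fast Algorithms for the Cut Covering LP.}
Plotkin, Shmoys and Tardos \cite{PST95} approximated the bound within $1+\eps$ in $\tO(n^4/\eps^2)$ time.\footnote{$\tO(\cdot)$ hides factors polylogarithmic in $m$ and $1/\eps$. It hides no dependence on the costs.} Chekuri and Quanrud \cite{CQ17} reached $\tO(m/\eps^2)$ with a sequential algorithm. Koh, Weinstein and Yingchareonthawornchai \cite{KWY24} were the first to combine nearly linear work with polylogarithmic depth for fixed $\eps$. Their main theorem gives $\tO(m/\eps^4)$ work and $\tO(1/\eps^4)$ depth.

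In both nearly linear bounds, every edge is charged a power of $1/\eps$. Reducing the number of iterations does not change this: a method with $\tO(1/\eps)$ iterations, the rate now known for explicit covering LPs \cite{DK26}, still spends $m/\eps$ work if each iteration reads the graph. We reach that rate and also avoid reading the graph in each iteration.

\begin{theorem}[Main]\label{thm:main}
Let $G$ be a connected undirected graph with $n$ vertices, $m$ edges and positive edge costs, and let $0<\eps<1/2$. There is a randomized parallel algorithm that, with high probability, computes a cover of cost at most $(1+\eps)\OPT$, and hence a $(1+\eps)$-approximation to the Held--Karp bound, in
\[
\tO\Bigl(m+\min\Bigl\{\frac m\eps,\ \frac n{\eps^2}\Bigr\}\Bigr)\ \text{work}\qquad\text{and}\qquad \tO\Bigl(\frac1\eps\Bigr)\ \text{depth}.
\]
The cover has $\tO(n/\eps)$ nonzero entries.
\end{theorem}

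For $\eps\ge\sqrt{n/m}$, the work matches the input size up to polylogarithmic factors. For example, given the distance matrix of an $n$-point metric, we obtain a $(1+n^{-1/2})$-approximation in $\tO(n^2)$ work. The bounds of \cite{CQ17} and \cite{KWY24} for this task are $\tO(n^3)$ and $\tO(n^4)$. To our knowledge, no bound of the form $\tO(m+n\cdot\mathrm{poly}(1/\eps))$ was known, even sequentially.

\subsection{The MWU Framework for Covering LPs}

The dual of \eqref{lp} puts weights $x_S\ge0$ on cuts. The \emph{load} of an edge, that is, the total weight of the cuts containing it, may not exceed its cost. The multiplicative weights update (MWU) method repeatedly adds weight to cuts that are light under the current edge weights, and raises the weights of the loaded edges.

The algorithms of \cite{CQ17,KWY24} list the cuts to be updated, using Karger's tree packing \cite{Kar00}. We use the same packing, but keep exponential weights on both the edges and the cuts, as Grigoriadis and Khachiyan \cite{GK95} and Koufogiannakis and Young \cite{KY14} do for explicit problems. The cut weights are never listed. We add two devices from online learning. The cut weights look one step ahead, as in optimistic mirror descent \cite{RS13}, which leads to $\tO(1/\eps)$ iterations. The edge weights are kept above a small floor, as in algorithms for tracking the best expert \cite{HW98}, which bounds the overload of an edge on \emph{every} interval of iterations.

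\subsection{Our Approach}

\paragraph{A Small Working Set.}
We run MWU on a growing set $W$ of edges. The \emph{slack} of an edge is a random initial allowance, plus its cost minus its load summed over the iterations so far. An edge is admitted to $W$ when its slack is nearly used up. In each iteration we uncross the cut weights into a laminar family, which has a description of $\tO(n)$ bits. A union bound over these descriptions shows that only $\tO(n/\eps)$ edges are admitted. The difficulty is to find them without recomputing all $m$ slacks in every iteration.

\paragraph{Slacks Are Almost Monotone.}
Because of the floor, the slack of an edge in $W$ never falls much below an earlier value. Since $W$ contains a uniform sample of $E$ from the start, a second union bound extends this to all of $E$, with $\tO(m)$ exceptions over the whole run. A monotone quantity in a polynomial range can change by a factor $1+1/\mathrm{polylog}$ only $\tO(1)$ times. So the slacks undergo only $\tO(m)$ significant changes in total.

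\paragraph{From Cuts to Vertex Potentials.}
To detect these changes we need the loads in a simple form. We order the vertices so that each relevant cut has a shore made of $\tO(1)$ intervals, and view edges as points of an $n\times n$ grid. The load of a laminar family of such cuts is a sum of functions $f(u)+g(v)$ on dyadic squares whose side lengths add up to $\tO(n)$.

\paragraph{Monitoring the Slacks.}
Within one square, edges of similar slack form a bipartite graph whose nodes carry potentials. As long as these potentials move together, no edge needs attention. When they drift apart, we split the graph by region growing, and we scan only the parts that have at most half of the edges. Every discarded edge is charged either to a significant change in its slack or to this halving.

\subsection{Related Work}

Parallel algorithms for explicit packing and covering LPs go back to Luby and Nisan \cite{LN93} and Young \cite{You01}. The iteration count stood at $\tO(1/\eps^2)$ \cite{MRWZ16} until 2026, when Diakonikolas and Kornowski \cite{DK26} obtained $\tO(1/\eps)$ by a variant of mirror-prox. They also report concurrent work on packing LPs. These algorithms multiply by the constraint matrix in each iteration, so they do not apply directly to \eqref{lp}. Our iteration is different, and we analyze it from scratch. The sequential bound of \cite{KY14} has an additive form like ours, but its second term counts all variables and constraints. Alipour \cite{Ali26} adapted \cite{KWY24} to graph streams, with $\tO(1/\eps^4)$ passes and $\tO(n/\eps^2)$ space.

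Solving an LP on a reweighted sample of its constraints is due to Clarkson \cite{Cla95}. Assadi \cite{Ass24} combined this with a union bound over dual solutions to approximate matchings, and Objois and Vladu \cite{OV25} extended the approach to other LPs. Our random allowances play the role of the doubling weights in these works.

Van den Brand et al.\ \cite{BLN20} maintain slacks under changing vertex potentials inside an interior point method for matching, using expander decompositions. Our slack monitor has the same purpose but needs no expanders. It combines region growing \cite{LR99}, the smaller-half argument \cite{ES81} and logarithmic rebuilding \cite{BS80}.

The paper \cite{KWY24} also treats the $k$-edge-connected spanning subgraph LP, which has upper bounds on the variables. We do not consider that LP.

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes notation and parameters. Section~\ref{sec:mwu} presents MWU on a growing edge set. Section~\ref{sec:cut} proves Theorem~\ref{thm:main} and then builds the data structures. Appendix~\ref{app} contains the proofs for Section~\ref{sec:mwu}.

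\section{Preliminaries}\label{sec:prelim}

\paragraph{Model of Computation.}
We count work and depth, with concurrent reads and writes. Arithmetic, comparisons, $\exp$ and $\log$ on reals have unit cost, as does rounding a polynomially bounded number. The following tasks take nearly linear work and polylogarithmic depth \cite{JaJ92}: sorting, prefix sums, minimum spanning trees, and Euler tour computations on trees. The last include preorder, subtree sums, distances, lowest common ancestors, heavy paths and centroids. The same bounds hold for the \emph{single-linkage dendrogram} of an edge-weighted tree \cite{DDGG24}, the binary tree that records the merges when the edges are contracted in sorted order. ``With high probability'' means with probability $1-(\eps/m)^{a}$, for any desired constant $a$.

\paragraph{Normalizing the Instance.}
We assume that $G$ is simple and $n\ge3$. Let $T_0$ be a minimum spanning tree, and scale the costs so that $c(T_0)=1/2$. If the edges of cost at most $t$ form $q(t)\ge2$ components, then a cover puts at least $q(t)/2$ on the edges of cost more than $t$. Integrating over $t$ gives $\OPT\ge c(T_0)/2=1/4$.

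Delete the edges of cost more than $1/2$, since they can be replaced by paths in $T_0$. Then add $\eps/m$ to every cost. This raises $\OPT$ by at most $\eps$, because an optimal cover has entries at most $1$. From now on,
\[
\eps/m\le c_e\le 1\quad\text{for all }e\in E,\qquad \OPT\le c(T_0)\le1 .
\]
It suffices to find a cover of cost $\OPT+O(\eps)$ and to rescale $\eps$ by a constant.

\paragraph{Parameters.}
Let $\Lambda:=\lceil C_0\log_2(m/\eps)\rceil$ for a large constant $C_0$, and put
\begin{gather*}
\zeta:=2^{-\Lambda},\qquad \eta:=\frac1{3\Lambda},\qquad \gamma:=\frac1{10\Lambda^2},\qquad \Gamma:=6\Lambda^2,\qquad \beta:=16\Lambda,\\
\alpha:=\frac1{64\Lambda^3},\qquad \Delta:=2^{11}\Lambda^6,\qquad K:=\Bigl\lceil\frac{\Lambda\Delta}{\eps}\Bigr\rceil=\tO(1/\eps).
\end{gather*}
Note that $\Lambda\Gamma\le\alpha\Delta/4$ and $\Gamma+\Lambda\le\Delta$. Any fixed polynomial in $m$, $1/\eps$ and $\Lambda$ is at most $1/\zeta$ once $C_0$ is large enough. We use this freely, for instance in the form $2\log_2(2mK)\le\Lambda$.

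\paragraph{Graphs and Cuts.}
Fix a vertex $v_0$. A \emph{shore} is a nonempty subset of $V\setminus\{v_0\}$. For nonnegative weights $x$ on shores, let $|x|$ be their sum, and let $d_x(u,v)$ be the total weight of the shores that contain exactly one of $u$ and $v$. The function $d_x$ obeys the triangle inequality. For $e=uv$, we call $d_x(e):=d_x(u,v)$ the \emph{load} of $e$. For every $y\in\R^E$,
\begin{equation}\label{eq:swap}
\sum_S x_S\,y(\delta(S))=\sum_e y_e\,d_x(e).
\end{equation}
For an integer $j\ge1$, at most $n^{2j}$ cuts have weight at most $j$ times the minimum cut \cite{KS96}.

We fix a \emph{spanner} $H\subseteq E$ with $\tO(n)$ edges, in which the ends of each $e\in E$ are joined by a path of cost at most $(2\lceil\log_2n\rceil-1)c_e\le\Lambda c_e/3$. The algorithm of Baswana and Sen \cite{BS07}, repeated $\Lambda$ times, finds one with high probability in $\tO(m)$ work and $\tO(1)$ depth.

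\paragraph{Small Cuts via Tree Packing.}
A shore $S$ \emph{respects} a spanning tree $T$ if $|\delta(S)\cap T|\le2$. We use Karger's theorem as stated in \cite[Theorem 2.3]{KWY24}, with $\Lambda$ repetitions.

\begin{theorem}[\cite{Kar00}]\label{thm:karger}
Given nonnegative edge weights with connected support, one can compute $O(\Lambda^2)$ spanning trees in $\tO(m)$ work and $\tO(1)$ depth with the following property. With high probability, every shore whose cut weighs at most $5/4$ times the minimum cut respects one of the trees.
\end{theorem}

\section{Parallel MWU on a Growing Edge Set}\label{sec:mwu}

In this section, $\cC$ is a multiset of $O(n^2\Lambda^2)$ shores, and each shore $S$ has a \emph{demand} $r_S\le1$, which may be negative. We write $\val(x):=\sum_S r_Sx_S$. The algorithm receives edge sets
\[
T_0\cup H\subseteq W_0\subseteq W_1\subseteq\dots\subseteq W_{K-1}\subseteq E
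\]
one at a time. They may depend on its earlier iterations in any way.

\paragraph{MWU Algorithm.} Start with $Y_0:=0$. Iteration $k=0,\dots,K-1$ has three steps.
\begin{enumerate}
\item Set $z_k(e):=\zeta$ if $W_k$ is the first set containing $e$, and $z_k(e):=z'_{k-1}(e)$ for the other $e\in W_k$.
\item Compute the loads $\ell_k(e):=d_{x_k}(e)$ for $e\in W_k$, where
\begin{equation}\label{eq:x}
x_k(S):=\zeta\exp\Bigl(\gamma\bigl((k+1)r_S-Y_k(\delta(S))-z_k(\delta(S))\bigr)\Bigr)\qquad(S\in\cC).
\end{equation}
\item For $e\in W_k$, set
\[
z'_k(e):=\max\Bigl\{\zeta,\ z_k(e)\exp\bigl(\eta(\ell_k(e)/c_e-1)\bigr)\Bigr\},
\]
and let $Y_{k+1}:=Y_k+z'_k$.
\end{enumerate}
The vectors $z_k$ and $z'_k$ vanish outside $W_k$, and we put $z_K:=z'_{K-1}$. In \eqref{eq:x}, $z_k$ serves as a prediction of the increment $z'_k$.

The loads stay bounded without any adaptive step size.

\begin{lemma}\label{lem:load}
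For all $k<K$, we have $\ell_k(e)\le3c_e$ for $e\in W_0$, and $\ell_k(e)\le\Lambda c_e$ for $e\in W_k$. Moreover, $|x_k|\le3$.
\end{lemma}

Define
\[
a_k(S):=\zeta\exp\bigl(\gamma(kr_S-Y_k(\delta(S)))\bigr)\quad(S\in\cC),\qquad \Phi_k:=\frac{|a_k|}\gamma+\frac{c^\top z_k}\eta .
\]
The next lemma has no second-order error term, which is why $\tO(1/\eps)$ iterations suffice.

\begin{lemma}\label{lem:potential}
For all $k\le K$, we have $c^\top Y_k+\Phi_k\le1+\sum_{j<k}\val(x_j)$.
\end{lemma}

\begin{theorem}[MWU on a Growing Edge Set]\label{thm:mwu}
The algorithm satisfies:
\begin{enumerate}
\item[(a)] $c^\top Y_K\le1+\sum_{k<K}\val(x_k)$;
\item[(b)] $Y_K(\delta(S))\ge Kr_S-20\Lambda^2$ for all $S\in\cC$;
\item[(c)] $\sum_{i=j}^{k-1}(\ell_i(e)/c_e-1)\le\Gamma$ for all $0\le j<k\le K$ and $e\in W_j$.
\end{enumerate}
\end{theorem}

\section{Approximating the Cut Covering LP}\label{sec:cut}

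The algorithm runs in $O(\log(1/\eps))$ phases. A phase keeps four fifths of the current cover and buys the rest anew. Only the nearly minimum cuts of the current cover then have positive residual demand, so one tree packing and one vertex order serve for the whole phase.

\begin{theorem}[Phase Algorithm]\label{thm:phase}
Given a cover $y^\circ$ with $s$ nonzero entries, one can compute with high probability a cover $y$ with $s+\tO(n/\eps)$ nonzero entries such that
\[
c^\top y\le\tfrac45\,c^\top y^\circ+\tfrac15(\OPT+3\eps),
\]
using $\tO(m+\min\{m,\,s+n/\eps\}/\eps)$ work and $\tO(1/\eps)$ depth.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from the indicator vector $\chi_{T_0}$, a cover of cost at most $1$, and run $\lceil\log_{5/4}(1/\eps)\rceil$ phases. After $i$ phases the cost is at most $\OPT+3\eps+(4/5)^i$, so the final cost is at most $\OPT+4\eps$. Throughout, $s=\tO(n/\eps)$, which gives the work and depth bounds.
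\end{proof}

\subsection{The Phase Algorithm}

Fix $y^\circ$, and define the demands by
\[
r_S:=5-4y^\circ(\delta(S))\le1 .
\]
We state the ingredients of a phase here and prove them in the following subsections. The first one evaluates the loads of \eqref{eq:x}.

\begin{lemma}[Load Oracle]\label{lem:oracle}
Let $T$ be a spanning tree and let $P$ be a list of vertex pairs with weights $w_p\ge0$. For a shore $S$ respecting $T$, let $x_S:=\exp(-\sum_p w_p)$, where the sum is over the pairs separated by $S$. Let $x_S:=0$ for all other shores. Then $d_x(p)$ can be computed for all $p\in P$ in $\tO(n+|P|)$ work and $\tO(1)$ depth.
\end{lemma}

\paragraph{Compressed Cut Weights.}
Given a numbering $0,\dots,n-1$ of $V$, an \emph{alternation} of $S\subseteq V$ is an index $i<n-1$ such that $S$ contains exactly one of $i$ and $i+1$.

\begin{lemma}[Ordering]\label{lem:order}
In $\tO(m)$ work and $\tO(1)$ depth, one can number the vertices so that, with high probability, every shore with $r_S\ge0$ has at most $\beta$ alternations.
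\end{lemma}

Let $\cX$ be the set of all weightings of shores that have laminar support and whose weights are multiples of $\zeta$ in $[0,3]$. A member of $\cX$ is described by a rooted tree with leaf set $V$ and at most $2n$ nodes, with a weight at each node. Hence
\begin{equation}\label{eq:count}
|\cX|\le\bigl(2n(3/\zeta+1)\bigr)^{2n}\le2^{4n\Lambda}.
\end{equation}

\begin{lemma}[Uncrossing]\label{lem:uncross}
Suppose that the numbering has the property in Lemma~\ref{lem:order}. Let $W\supseteq T_0\cup\supp(y^\circ)$, and let $x$ be a weighting of shores with $d_x(e)\le3$ for $e\in T_0$. Given $d_x(e)$ for $e\in W$ and $d_x(v_0,u)$ for $u\in V$, one can compute $\hat x\in\cX$ in $\tO(|W|)$ work and $\tO(1)$ depth such that:
\begin{enumerate}
\item[(a)] $d_{\hat x}(e)\le d_x(e)$ for all $e\in W$;
\item[(b)] $\val(\hat x)\ge\val(x)-2n\zeta$;
\item[(c)] every shore in the support of $\hat x$ has at most $\beta$ alternations.
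\end{enumerate}
\end{lemma}

A \emph{dyadic interval} is a set of integers of the form $[i2^j,(i+1)2^j)$. Let $\bar n$ be the least power of two with $\bar n\ge n$. A \emph{square} is a product $Q=I\times J$ of two dyadic subintervals of $[0,\bar n)$ of equal length, and this length is its \emph{size}. Any two squares are nested or disjoint. A \emph{tile} on $Q$ is a function that equals $f(u)+g(v)$ for $(u,v)\in Q$ and vanishes elsewhere. It is stored as the vectors $f\in\R^I$ and $g\in\R^J$, and its size is that of $Q$. We identify the edge $uv$, where $u<v$, with the point $(u,v)$.

\begin{lemma}[Tiling]\label{lem:tile}
Given $\hat x$ from Lemma~\ref{lem:uncross}, one can compute tiles of total size $\tO(n)$ whose sum equals $d_{\hat x}(u,v)$ for all distinct $u,v\in V$. This takes $\tO(n)$ work and $\tO(1)$ depth.
\end{lemma}

\paragraph{Slacks.}
Let $q:=\min\{1,nK/m\}$. At the start of the phase, each edge independently draws a positive integer $h_e$, its \emph{patience}, with
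\[
\Pr[h_e\le i]=\min\{1,2^{i-1}q\}\qquad(i\ge1).
\]
Since $q\ge1/m$, we have $h_e\le\Lambda$. Let $\hat x_k$ be the result of uncrossing $x_k$, and write $d_k:=d_{\hat x_k}$ and $D_k:=\sum_{j<k}d_j$. The \emph{slack} and the \emph{normalized slack} of $e\in E$ at time $k$ are
\[
\sigma_k(e):=h_e\Delta+k-\frac{D_k(e)}{c_e},\qquad
\rho_k(e):=\frac{c_e\,\sigma_k(e)}{k+h_e\Delta}=c_e-\frac{D_k(e)}{k+h_e\Delta}.
\]

\begin{definition}
A \emph{swing} of $e$ is a pair of times $j<k$ with $\sigma_j(e)>\Delta$ and $|\rho_k(e)-\rho_j(e)|>\alpha\rho_j(e)$. Let $N_e$ be the largest length of a sequence of swings $(j_1,k_1),(j_2,k_2),\dots$ of $e$ with $k_i\le j_{i+1}$ for all $i$.
\end{definition}

\begin{lemma}[Slack Monitor]\label{lem:monitor}
There is a deterministic data structure with the following behavior. It is called at times $k=0,\dots,K-1$, and for $k\ge1$ it receives $d_{k-1}$ as tiles of total size $\tO(n)$. Each call \emph{admits} a set of edges that were not admitted before, so that:
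\begin{enumerate}
\item[(a)] an edge admitted at time $k$ has $\sigma_k(e)\le\Delta$, and every edge with $h_e=1$ is admitted at time $0$;
\item[(b)] an edge not admitted at any of the times $0,\dots,k$ has $\sigma_k(e)>0$.
\end{enumerate}
Each call has depth $\tO(1)$, and the total work is $\tO(m+nK^2+\sum_eN_e)$.
\end{lemma}

\paragraph{Phase Algorithm.}
\begin{enumerate}
\item Apply Theorem~\ref{thm:karger} to $y^\circ$. Let $\cC$ contain each shore once for each tree that it respects; this multiset is not formed explicitly. Number the vertices by Lemma~\ref{lem:order}, and draw the patiences.
\item For $k=0,\dots,K-1$:
\begin{enumerate}
\item Call the monitor. Let $W_k$ consist of $T_0\cup H\cup\supp(y^\circ)$ and all edges admitted so far.
\item Run iteration $k$ of the MWU algorithm.
\item Compute $\hat x_k$ from $x_k$ by Lemma~\ref{lem:uncross} with $W=W_k$, and tile $d_k$ by Lemma~\ref{lem:tile}.
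\end{enumerate}
\item Return $y:=\frac15\bigl(4y^\circ+\frac1KY_K+\frac{20\Lambda^2}K\chi_{T_0}\bigr)$.
\end{enumerate}
Step 2(c) is valid by Lemma~\ref{lem:load}. Theorem~\ref{thm:mwu}(c) and Lemma~\ref{lem:uncross}(a) give
\begin{equation}\label{eq:mono}
\sigma_k(e)\ge\sigma_j(e)-\Gamma\qquad\text{for all } 0\le j<k\le K\text{ and }e\in W_j .
\end{equation}
This implies a lower bound on the slack of every edge, whether or not it is admitted.

\begin{lemma}\label{lem:slack}
We have $\sigma_k(e)>-\Delta$ for all $e\in E$ and $0\le k\le K$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:load} and~\ref{lem:uncross}(a), $d_k(f)\le3c_f$ for all $f\in H$. The triangle inequality gives $d_k(e)\le\Lambda c_e$ for all $e\in E$. So a slack falls by less than $\Lambda$ in one iteration. If $e$ is not admitted before time $k$, then $k=0$ or $\sigma_{k-1}(e)>0$, and in both cases $\sigma_k(e)>-\Lambda$. If $e$ is admitted at time $j<k$, then $\sigma_j(e)>-\Lambda$ by the previous sentence, and \eqref{eq:mono} gives $\sigma_k(e)>-\Lambda-\Gamma\ge-\Delta$.
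\end{proof}

The work is controlled by two estimates.

\begin{lemma}\label{lem:admit}
With high probability, at most $20n\Lambda K$ edges are admitted.
\end{lemma}

\begin{lemma}\label{lem:swings}
With high probability, $\sum_eN_e=\tO(m)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
\emph{Feasibility.} If $y^\circ(\delta(S))\ge5/4$, then $y(\delta(S))\ge1$. Otherwise $S\in\cC$, because the minimum cut of $y^\circ$ is at least $1$. Theorem~\ref{thm:mwu}(b) then gives $5y(\delta(S))\ge4y^\circ(\delta(S))+r_S=5$.

\emph{Cost.} By Lemma~\ref{lem:slack}, every $e\in E$ satisfies
\[
D_K(e)\le(K+(\Lambda+1)\Delta)c_e\le(1+2\eps)Kc_e .
\]
Let $y^*$ be an optimal cover. From $r_S\le1\le y^*(\delta(S))$ and \eqref{eq:swap}, we get
\[
\sum_{k<K}\val(\hat x_k)\le\sum_ey^*_eD_K(e)\le(1+2\eps)K\cdot\OPT .
\]
Since $2n\zeta K\le1$, Theorem~\ref{thm:mwu}(a) and Lemma~\ref{lem:uncross}(b) yield $c^\top Y_K\le2+(1+2\eps)K\cdot\OPT$. The cost bound follows, because $\OPT\le c(T_0)\le1$ and $(2+20\Lambda^2)/K\le\eps$.

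\emph{Running time.} By Lemma~\ref{lem:admit}, $|W_k|\le\min\{m,\,s+\tO(nK)\}$ for all $k$. This also bounds the support of $y$. We can write
\[
x_k(S)=\zeta\exp(5\gamma(k+1))\cdot\exp(-w(\delta(S))),\qquad w:=\gamma\bigl(4(k+1)y^\circ+Y_k+z_k\bigr),
\]
and $w$ is supported on $W_k$. Apply Lemma~\ref{lem:oracle} to each tree of the packing, listing the edges of $W_k$ with weights $w$ and the pairs $(v_0,u)$ with weight $0$. Adding the results gives all the values of $d_{x_k}$ that Steps 2(b) and 2(c) need. These steps therefore take $\tO(|W_k|)$ work and $\tO(1)$ depth.

If $m>nK$, the monitor takes $\tO(m+nK^2)$ work in total by Lemmas~\ref{lem:monitor} and~\ref{lem:swings}, which is within the claimed bound. If $m\le nK$, then $q=1$ and all edges are admitted at time $0$, so the monitor need not be called again.
\end{proof}

\subsection{Compressing the Cut Weights}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
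Sample each edge independently with probability $\min\{1,\Lambda y^\circ_e\}$. Every cut has $y^\circ$-weight at least $1$. For an integer $j\ge1$, at most $n^{2j+2}$ cuts have weight in $[j,j+1)$, and the sample misses each of them with probability at most $\exp(-\Lambda j)$. So the sample is connected with high probability.

A shore with $r_S\ge0$ has $y^\circ(\delta(S))\le5/4$, and there are at most $n^4$ such shores. By a Chernoff bound, the cut of such a shore contains more than $8\Lambda$ sampled edges with probability at most $2^{-8\Lambda}$. Assume that this happens for none of them.

Number the vertices in the preorder of a spanning tree of the sample. The tree paths between consecutive vertices use each tree edge at most twice in total. The path of an alternation of $S$ contains an edge of $\delta(S)$. So a shore with $r_S\ge0$ has at most $16\Lambda=\beta$ alternations.
\end{proof}

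The next proof uncrosses all cuts with one spanning tree computation. It is a constructive form of the duality between the subtour LP and the tree bound of Held and Karp \cite{HK70}.

\begin{proof}[Proof of Lemma~\ref{lem:uncross}]
Let $\pi_u:=d_x(v_0,u)$, the weight of the shores containing $u$. For $e=uv\in W$, let
\[
o_e:=\tfrac12(\pi_u+\pi_v-d_x(e)),
\]
the weight of the shores containing both $u$ and $v$. Thus $0\le o_e\le\min\{\pi_u,\pi_v\}$. Let $F$ be a maximum spanning tree of $(V,W)$ under $o$. For $t>0$, let $F_t$ be the forest with vertex set $\{u:\pi_u>t\}$ and edge set $\{e\in F:o_e>t\}$. Define $\tilde x_S$ as the measure of the set of $t$ for which $S$ is a component of $F_t$. These components avoid $v_0$ and form a laminar family.

The number of components of a forest is its number of vertices minus its number of edges. Writing $F[S]$ for the edges of $F$ inside $S$, we get
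\[
|\tilde x|=\sum_u\pi_u-\sum_{e\in F}o_e=\sum_Sx_S\bigl(|S|-|F[S]|\bigr)\ge|x| .
\]
For $e=uv\in W$, every edge $f$ on the $u$--$v$ path in $F$ has $o_f\ge o_e$. So $u$ and $v$ lie in one component of $F_t$ for all $t<o_e$, and
\[
d_{\tilde x}(e)\le\pi_u+\pi_v-2o_e=d_x(e).
\]
By \eqref{eq:swap}, $\val(x)=5|x|-4\sum_ey^\circ_ed_x(e)$. As $\supp(y^\circ)\subseteq W$, we conclude that $\val(\tilde x)\ge\val(x)$. Each cut contains an edge of $T_0$, so $\tilde x_S\le3$ for all $S$.

To obtain $\hat x$, first delete the shores with more than $\beta$ alternations. They have $r_S<0$, so the value does not fall. Then round the remaining weights down to multiples of $\zeta$. There are at most $2n$ of them and $r_S\le1$, so the value falls by at most $2n\zeta$. Neither step raises a load. This proves (a)--(c).

For the implementation, build the dendrogram of $F$, merging in decreasing order of $o$. Label the leaf $u$ by $\pi_u$, and the merge along $e$ by $o_e$. The weight $\tilde x$ of the set of leaves below a non-root node is the label of that node minus the label of its parent. To count alternations, for each $i<n-1$ add $1$ at the leaves $i$ and $i+1$, add $-2$ at their lowest common ancestor, and take subtree sums.
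\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tile}]
Give each edge of the dendrogram a length, namely the weight $\hat x$ of the set of leaves below it. Contract the edges of length zero that are not incident to a leaf. In the resulting tree, $d_{\hat x}$ is the distance between leaves. Each edge of this tree splits $V$ into two sets with at most $\beta$ alternations.

Take a centroid decomposition of the tree: remove a centroid and recurse on the remaining components, for $O(\log n)$ levels. For a component $C$ of the recursion, let $t_C$ be its centroid and $U_C$ the set of vertices of $V$ in it. For $u\in U_C$, put
\[
f_C(u):=\dist(u,t_C)-\dist(u,t_{C'}),
\]
where $C'$ is the parent component of $C$. For the top component, omit the second term. The components containing two given vertices $u\ne v$ form a chain, and the centroid of the last one lies on the $u$--$v$ path. The sum along this chain telescopes:
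\[
d_{\hat x}(u,v)=\sum_{C:\ u,v\in U_C}\bigl(f_C(u)+f_C(v)\bigr).
\]

It remains to partition each $U_C\times U_C$ into squares. A tree edge leaving $C$ ends at the centroid of an ancestor component, and there is at most one such edge per ancestor. So $U_C$ is an intersection of $O(\log n)$ sets with at most $\beta$ alternations each. It is therefore a disjoint union of $b=O(\beta\log^2n)$ dyadic intervals. For two such intervals $I$ and $J$, the rectangle $I\times J$ splits into squares of size $\min\{|I|,|J|\}$, whose sizes add up to $\max\{|I|,|J|\}\le|I|+|J|$. The squares for $C$ thus have total size at most $2b|U_C|$, and $\sum_C|U_C|=O(n\log n)$. Each level of the recursion needs only Euler tour computations and sorting.
\end{proof}

\subsection{Counting Admissions and Swings}

The weightings $\hat x_k$ depend on the patiences in a complicated way. Both proofs below avoid this dependence by a union bound over all sequences from the fixed set $\cX$.

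\begin{proof}[Proof of Lemma~\ref{lem:admit}]
Fix any sequence in $\cX^K$. It determines functions $D_k$ and the integers
\[
b_e:=\Bigl\lfloor\frac1\Delta\max_{0\le k\le K}\Bigl(\frac{D_k(e)}{c_e}-k\Bigr)\Bigr\rfloor\ge0 .
\]
Define independent random variables
\[
Z_e:=\begin{cases}0&\text{if }h_e<b_e,\\ 4/3&\text{if }h_e\in\{b_e,b_e+1\},\\ 1&\text{if }h_e>b_e+1.\end{cases}
\]
If $b_e\ge2$, then $\Pr[h_e\le b_e+1]\le4\Pr[h_e\le b_e-1]$. So the second case is at most three times as likely as the first, and $\mathbb E Z_e\le1$. If $b_e\le1$, then $\mathbb E Z_e\le1+\frac13\Pr[h_e\le2]\le1+q$. Hence $\mathbb E\prod_eZ_e\le\exp(qm)\le\exp(nK)$.

By Markov's inequality and \eqref{eq:count}, the probability that some sequence has $\prod_eZ_e\ge(4/3)^{20n\Lambda K}$ is at most
\[
2^{4n\Lambda K}\cdot\exp(nK)\cdot2^{-8n\Lambda K}\le2^{-\Lambda}.
\]

Now consider the sequence that the algorithm produces. Lemma~\ref{lem:slack} gives $b_e\le h_e$ for all $e$, so every $Z_e$ is at least $1$. An admitted edge has $\sigma_k(e)\le\Delta$ for some $k$, so $b_e\ge h_e-1$ and $Z_e=4/3$. The lemma follows.
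\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swings}]
Say that $e$ \emph{drops} on a dyadic interval $I\subseteq[0,K)$ if $\sum_{i\in I}(d_i(e)/c_e-1)>\Gamma$. An edge of patience $1$ lies in $W_0$, so by \eqref{eq:mono} it never drops.

\emph{There are few drops.} If $q=1$, there are none, so let $q=nK/m$. The set of edges that drop on $I$ is determined by $(\hat x_i)_{i\in I}\in\cX^{|I|}$. Fix a member of $\cX^{|I|}$ for which this set has at least $5n\Lambda|I|/q$ edges. The probability that none of them has patience $1$ is at most $\exp(-5n\Lambda|I|)$. Take a union bound using \eqref{eq:count}, and another over the at most $2K$ intervals. With high probability, fewer than $5n\Lambda|I|/q$ edges drop on $I$, for every $I$. The lengths of the intervals add up to at most $\Lambda K$. So there are at most $5\Lambda^2m$ pairs $(e,I)$ such that $e$ drops on $I$.

\emph{Few drops imply few swings.} Fix $e$, and omit it from the notation. Call $t$ a \emph{break} if $e$ drops on a dyadic interval starting at $t$, and let $b$ be the number of breaks. It suffices to show that $N_e=O((b+1)\Lambda/\alpha)$. Any interval $[j,k)\subseteq[0,K)$ is a disjoint union of at most $\Lambda$ dyadic intervals. So if it contains no break, then
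\begin{equation}\label{eq:nobreak}
\sigma_k\ge\sigma_j-\Lambda\Gamma\ge\sigma_j-\alpha\Delta/4 .
\end{equation}

Take a sequence of $N_e$ swings $(j,k)$ as in the definition. Their intervals $[j,k)$ are disjoint. Discard the at most $b$ swings whose interval contains a break. Discard also those with $k+h\Delta>(1+\alpha/4)(j+h\Delta)$, of which there are $O(\Lambda/\alpha)$.

Each remaining swing has $|\sigma_k-\sigma_j|>\alpha\sigma_j/2$. Otherwise $\rho_k/\rho_j$ would lie between $(1-\alpha/2)/(1+\alpha/4)\ge1-\alpha$ and $1+\alpha/2$. Since $\sigma_j>\Delta$, inequality \eqref{eq:nobreak} excludes a decrease of this size. Thus $\sigma_k>(1+\alpha/2)\sigma_j$.

The breaks divide the remaining swings into at most $b+1$ runs. If $(j,k)$ and $(j',k')$ are consecutive in a run, then by \eqref{eq:nobreak},
\[
\sigma_{j'}\ge\sigma_k-\alpha\Delta/4\ge(1+\alpha/4)\sigma_j .
\]
The slack at the start of a swing lies between $\Delta$ and $K+\Lambda\Delta$. So each run has $O(\Lambda/\alpha)$ swings.
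\end{proof}

\subsection{The Slack Monitor}

This subsection proves Lemma~\ref{lem:monitor}.

\paragraph{Homes and Potentials.}
A square is \emph{selected} if it is $[0,\bar n)^2$ or if some tile received so far lies on it. The selected squares have total size $\tO(nK)$. The \emph{home} of an edge is the smallest selected square containing it.

For each selected square, we store the sum of the tiles received on it. At time $k$, for each selected square $Q=I\times J$, we take the stored tiles of the $O(\log n)$ selected squares containing $Q$, restrict them to $Q$, and add them. This gives vectors $A^k_Q\in\R^I$ and $B^k_Q\in\R^J$ such that
\[
D_k(u,v)=A^k_Q(u)+B^k_Q(v)\qquad\text{for every edge $(u,v)$ whose home at time $k$ is $Q$.}
\]
Computing all these vectors takes $\tO(nK)$ work per call. At time $0$ we also list the edges of every square that contains an edge, in $\tO(m)$ work.

\paragraph{Pieces.}
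Between calls, the edges that have not been admitted are partitioned into \emph{pieces}. The edges of a piece share a home $Q$, a patience $h$, a \emph{birth time} $j$, and a \emph{scale} $\lambda$, which is a power of two. Their home has been $Q$ since time $j$, and they satisfy
\[
\sigma_j(e)>\Delta,\qquad\lambda\le\rho_j(e)<2\lambda .
\]
These conditions imply $\zeta\le\rho_j(e)\le1$, so there are $O(\Lambda)$ scales.

We view a piece as a bipartite graph without isolated nodes, in which the edge $(u,v)$ joins a row node $u$ to a column node $v$. At time $k$, row and column nodes have the respective \emph{positions}
\[
p(u):=\frac{A^k_Q(u)}{k+h\Delta}-\frac{A^j_Q(u)}{j+h\Delta},\qquad
p(v):=\frac{B^j_Q(v)}{j+h\Delta}-\frac{B^k_Q(v)}{k+h\Delta}.
\]
For each edge $e=(u,v)$ of the piece,
\begin{equation}\label{eq:pos}
\rho_j(e)-\rho_k(e)=p(u)-p(v).
\end{equation}
A node stores its potential at time $j$, its degree, and an array of its edges. To \emph{evict} an edge is to remove it from its piece. This blanks two array entries and lowers two degrees. An array is compacted whenever it is scanned, so the cost of a blank is charged to the eviction that created it.

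\paragraph{Splitting a Piece.}
Let $\xi:=1/(8\Lambda^2)$ and $R:=8\Lambda^3$, so that $\alpha=1/(8R)$. For a nonempty piece $P$ with $|P|$ edges and scale $\lambda$, let $w:=\lambda/(4R)$. The procedure $\textsc{Split}(P)$ is as follows.
\begin{enumerate}
\item Sort the nodes by position, and find a median $\mu$ weighted by degree. The nodes strictly above $\mu$ have total degree at most $|P|$, and so do the nodes strictly below $\mu$.
\item Let $\vol_i$ be the total degree of the nodes with position greater than $\mu+(i-1)w$. Choose $i\in\{1,\dots,R\}$ with $\vol_i-\vol_{i+1}\le\xi\vol_i$. The nodes with position in $(\mu+(i-1)w,\,\mu+iw]$ are \emph{gap nodes}, and those above $\mu+iw$ are \emph{top nodes}. Choose gap nodes and \emph{bottom nodes} below $\mu$ symmetrically. All other nodes are \emph{middle nodes}.
\item Scan the edges at the gap, top and bottom nodes. Evict those with a gap node as an end (\emph{gap evictions}). The edges between two top nodes \emph{move} to a new piece, and the edges between two bottom nodes move to another. Both pieces inherit $Q,h,j,\lambda$. Evict all other scanned edges (\emph{long evictions}).
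\item The edges between two middle nodes stay in $P$ and are not scanned. Apply \textsc{Split} to the nonempty new pieces in parallel.
\end{enumerate}
The index in Step 2 exists. Otherwise $\vol_{i+1}<(1-\xi)\vol_i$ for all $i\le R$, and the integer $\vol_R$ would satisfy $0<\vol_R\le(1-\xi)^{R-1}m<1$. Each new piece has at most $|P|/2$ edges, so the recursion has depth $O(\log m)$.

\paragraph{A Call to the Monitor.}
To \emph{place} a set of edges at time $k$, compute their homes and slacks. Admit those with $\sigma_k(e)\le\Delta$. Group the others by home, patience and scale into pieces with birth time $k$. This costs $\tO(1)$ work per edge.

For $j\ge1$, let $2^{\nu(j)}$ be the largest power of two dividing $j$. A piece born at time $j\ge1$ \emph{expires} at time $j+2^{\nu(j)}$. Pieces born at time $0$ never expire.

At time $0$, we place all edges. At time $k\ge1$, we do the following.
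\begin{enumerate}
\item Update the selected squares and the potentials. Evict every edge that belongs to a piece and lies in a newly selected square.
\item Dissolve the pieces that expire at time $k$.
\item Apply \textsc{Split} to all remaining nonempty pieces in parallel.
\item Place all edges that were evicted in this call or whose piece was dissolved.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
\emph{Correctness.} Step 1 removes every edge whose home changes, so the conditions on pieces are maintained. Part (a) follows from the placement rule, since $\sigma_0(e)=h_e\Delta$. For (b), consider an edge that has not been admitted by the end of call $k$. If it was placed at time $k$, then $\sigma_k(e)>\Delta$. Otherwise both of its ends were middle nodes in one execution of \textsc{Split} at time $k$, so their positions differ by at most $2Rw=\lambda/2$. By \eqref{eq:pos}, $\rho_k(e)\ge\lambda/2>0$, and hence $\sigma_k(e)>0$.

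\emph{Work on nodes.} At any time, the existing pieces have at most one positive birth time for each value of $\nu$, and thus $O(\Lambda)$ birth times in all. Pieces with the same home, patience, birth time and scale descend from a single piece, so they have disjoint node sets. The total number of nodes is therefore $O(\Lambda^3)$ times the total size of the selected squares, which is $\tO(nK)$. Computing and sorting positions at all levels of the recursion costs $\tO(nK)$ per call, and $\tO(nK^2)$ overall.

\emph{Work on edges.} Consider one execution of \textsc{Split}, without its recursive calls. Let $\vol$ be the total degree of its gap, top and bottom nodes, which bounds the number of scanned edges. Suppose that it makes $g$ gap evictions, $l$ long evictions and $t$ moves. Then $g\le\xi\vol$ and $\vol\le2(g+l+t)$. Since $\xi\le1/4$,
\begin{equation}\label{eq:split}
\vol\le4(l+t),\qquad g\le4\xi(l+t).
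\end{equation}

Now count over all calls. Let $n_{\rm sq}$, $n_{\rm gap}$ and $n_{\rm long}$ be the numbers of evictions in Step 1, gap evictions and long evictions. Let $n_{\rm pl}$ and $n_{\rm mv}$ be the numbers of placements and moves of edges.
\begin{itemize}
\item An edge lies in at most $\Lambda$ squares, and each square becomes selected at most once. So $n_{\rm sq}\le\Lambda m$.
\item In a long eviction, the positions of the two ends differ by more than $w=2\alpha\lambda>\alpha\rho_j(e)$. By \eqref{eq:pos}, the birth time $j$ and the current time $k$ form a swing of $e$. Any later piece containing $e$ is born at time $k$ or later. So $n_{\rm long}\le\sum_eN_e$.
\item A move at least halves the size of the piece containing the edge, and pieces never grow. So $n_{\rm mv}\le\Lambda n_{\rm pl}$.
\item Since $\nu(j+2^{\nu(j)})>\nu(j)$, an edge goes through at most $\log_2K$ expiries in a row without being evicted. So $n_{\rm pl}\le\Lambda(m+n_{\rm sq}+n_{\rm gap}+n_{\rm long})$.
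\end{itemize}
Together with \eqref{eq:split} and $4\xi\Lambda^2=1/2$, these bounds give
\[
n_{\rm gap}\le4\xi(n_{\rm long}+n_{\rm mv})\le n_{\rm long}+\tfrac12\,(m+n_{\rm sq}+n_{\rm gap}+n_{\rm long}).
\]
Hence $n_{\rm gap}\le m+n_{\rm sq}+3n_{\rm long}$, and all five counts are $\tO(m+\sum_eN_e)$. By \eqref{eq:split}, so is the cost of scanning.

\emph{Depth.} A call consists of $O(\log m)$ rounds of sorting, searching and prefix sums.
\end{proof}

\subsection{The Load Oracle}

Minimum cut algorithms use heavy paths and two-dimensional range structures to minimize over the cuts that respect a tree \cite{BLS20,MN20}. We use the same tools to sum over these cuts, and then differentiate the sum.

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
\emph{Reduction to rectangles.} Number the edges of $T$ by $1,\dots,n-1$, consecutively along the paths of a heavy path decomposition. Add a dummy index $0$. For distinct $i,j\in[0,n)$, let $S_{ij}$ be the unique shore whose cut meets $T$ in $\{i,j\}\setminus\{0\}$. Every shore that respects $T$ arises from exactly two cells $(i,j)$.

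For $p\in P$, let $L_p$ be the set of indices on the tree path between its two vertices. Then $S_{ij}$ separates $p$ if and only if exactly one of $i,j$ lies in $L_p$. Both $L_p$ and its complement are unions of $O(\log n)$ intervals. So these cells form $O(\log^2n)$ disjoint rectangles, which we label with a variable $t_p$. Make each diagonal cell a rectangle with label $0$. There are $M=\tO(n+|P|)$ rectangles in all.

Let $Z(t)$ be the sum, over all cells, of the product of the labels of the rectangles containing the cell. This polynomial is multilinear. At the point $t_p=\exp(-w_p)$, we therefore have
\[
d_x(p)=\tfrac12\,t_p\,\frac{\partial Z}{\partial t_p}.
\]

\emph{A circuit for $Z$.} Build a balanced binary tree on the columns. Split the column range of each rectangle among $O(\log n)$ nodes, and store its row range and label at these nodes. For a node $a$ and a row $i$, let $\Pi_a(i)$ be the product of the labels stored at $a$ whose row range contains $i$. Put $Z_a(i):=\Pi_a(i)$ if $a$ is a leaf, and
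\[
Z_a(i):=\Pi_a(i)\bigl(Z_{a'}(i)+Z_{a''}(i)\bigr)
\]
if $a$ has children $a'$ and $a''$. Then $Z=\sum_iZ_{\rm root}(i)$.

Suppose that $M_a$ row ranges are stored in the subtree of $a$. Their endpoints divide the rows into $O(M_a+1)$ blocks on which $\Pi_a$ and $Z_a$ are constant, so one value per block suffices. To obtain $\Pi_a$ on all blocks, build a balanced binary tree on the blocks, assign each label stored at $a$ to $O(\log n)$ of its nodes, and multiply from the root down. Since $\sum_aM_a=O(M\log^2n)$, we get a circuit for $Z$ with $\tO(M)$ binary addition and multiplication gates and depth $\tO(1)$. Its wiring is found by sorting and binary search, within the same bounds.

\emph{Derivatives.} One backward pass through the circuit computes all partial derivatives of $Z$ \cite{BS83}. The derivative with respect to a gate is a sum with one term for each outgoing wire. Evaluating these sums by balanced trees gives $\tO(M)$ work and $\tO(1)$ depth.
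\end{proof}

\appendix
\section{Proofs for Section~\ref{sec:mwu}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
Loads are nonnegative, so $z_k\le\exp(\eta)z'_k\le\frac32z'_k$. Also $z_{k+1}\ge z'_k$. Hence $z'_k+z_{k+1}-z_k\ge z'_k/2$, and \eqref{eq:x} gives
\[
\frac{x_{k+1}(S)}{x_k(S)}=\exp\Bigl(\gamma\bigl(r_S-(z'_k+z_{k+1}-z_k)(\delta(S))\bigr)\Bigr)\le\exp\Bigl(\gamma\bigl(1-\tfrac12z'_k(\delta(S))\bigr)\Bigr).
\]
Fix $e\in W_0$. It follows that $\ell_{k+1}(e)\le\exp(\gamma)\ell_k(e)$ always, and that $\ell_{k+1}(e)\le\ell_k(e)$ whenever $z'_k(e)\ge2$.

Initially, $\ell_0(e)\le\zeta\exp(\gamma)|\cC|\le\eps/m\le c_e$. Given $k$, let $j\le k$ be the last iteration with $\ell_j(e)\le2c_e$. In each iteration $i$ with $j<i\le k$, the weight of $e$ grows by a factor of at least $\exp(\eta)$. So $z'_i(e)\ge\zeta\exp(\eta(i-j))$, which is at least $\zeta\exp(\Lambda)\ge2$ once $i-j\ge3\Lambda^2$. The load therefore increases in at most $3\Lambda^2$ of the steps from $j$ to $k$, and
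\[
\ell_k(e)\le2c_e\exp(3\Lambda^2\gamma)=2c_e\exp(0.3)\le3c_e .
\]

The bound for $e\in W_k$ follows from $H\subseteq W_0$ and the triangle inequality. Every cut contains an edge of $T_0\subseteq W_0$, so $|x_k|\le\sum_{e\in T_0}\ell_k(e)\le3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix an iteration $k$. Write $x,\ell,z,z'$ for $x_k,\ell_k,z_k,z'_k$, and let $\theta:=z'-z$. Sums over edges are restricted to $W_k$. By Lemma~\ref{lem:load}, $\exp(-\eta)\le z'_e/z_e\le\exp(1/3)$, so $|\theta_e|\le z_e/2$. Put
\[
\Theta:=\sum_ec_e\,\theta_e^2/z_e .
\]

\emph{The cut weights.} Let $\varphi(t):=\exp(t)-1-t\ge0$. For $S\in\cC$, put
\[
s:=-\gamma\,\theta(\delta(S)),\qquad t:=\gamma\bigl(z(\delta(S))-r_S\bigr).
\]
Then $a_{k+1}(S)=x_S\exp(s)$ and $a_k(S)=x_S\exp(t)$, so
\[
a_{k+1}(S)-a_k(S)=x_S\Bigl(\gamma\bigl(r_S-z'(\delta(S))\bigr)+\varphi(s)-\varphi(t)\Bigr).
\]
If $z(\delta(S))\ge2$, then $|s|\le\gamma z(\delta(S))/2\le t$, and thus $\varphi(s)\le\varphi(|s|)\le\varphi(t)$. If $z(\delta(S))<2$, then $|s|\le1$, and the Cauchy--Schwarz inequality gives
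\[
\varphi(s)\le s^2\le\gamma^2\,z(\delta(S))\sum_{e\in\delta(S)}\theta_e^2/z_e .
\]
In both cases, $\varphi(s)-\varphi(t)\le2\gamma^2\sum_{e\in\delta(S)}\theta_e^2/z_e$. Summing over $\cC$, and using \eqref{eq:swap} and $\ell(e)\le\Lambda c_e$, we get
\begin{equation}\label{eq:cutside}
\frac{|a_{k+1}|-|a_k|}\gamma\le\val(x)-\sum_e\ell(e)z'_e+2\gamma\Lambda\,\Theta .
\end{equation}

\emph{The edge weights.} For $e\in W_k$, Taylor's theorem for the function $u\ln u$ gives
\[
z'_e\ln(z'_e/z_e)-\theta_e\ge\frac{\theta_e^2}{2\max\{z_e,z'_e\}}\ge\frac{\theta_e^2}{3z_e}.
\]
We also have
\[
z'_e\ln(z'_e/z_e)\le\eta(\ell(e)/c_e-1)z'_e+\eta\zeta .
\]
Indeed, if $z'_e>\zeta$, then equality holds without the last term. If $z'_e=\zeta$, then the left side is nonpositive and the right side is nonnegative. Combine the two inequalities, multiply by $c_e/\eta$, and sum over $e$. As $1/(3\eta)=\Lambda$,
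\begin{equation}\label{eq:edgeside}
\frac{c^\top z'-c^\top z}\eta\le\sum_e\ell(e)z'_e-c^\top z'+\zeta m-\Lambda\,\Theta .
\end{equation}

\emph{Summing up.} Add \eqref{eq:cutside} and \eqref{eq:edgeside}. Since $2\gamma\le1$,
\[
c^\top z'_k+\frac{|a_{k+1}|}\gamma+\frac{c^\top z'_k}\eta\le\Phi_k+\val(x_k)+\zeta m .
\]
The vector $z_{k+1}$ differs from $z'_k$ only on new edges. Each edge adds at most $\zeta/\eta$ to the potential when it first appears, and $|a_0|=\zeta|\cC|$. Therefore
\[
c^\top Y_k+\Phi_k\le\sum_{j<k}\val(x_j)+\zeta\Bigl(\frac{|\cC|}\gamma+\frac m\eta+mK\Bigr)\le\sum_{j<k}\val(x_j)+1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mwu}]
Part (a) follows from Lemma~\ref{lem:potential} and $\Phi_K\ge0$. By Lemma~\ref{lem:load}, $\val(x_j)\le|x_j|\le3$, so $\Phi_k\le1+3K$ for all $k\le K$. Consequently $a_k(S)\le1+3K\le1/\zeta$ and $z_k(e)\le(1+3K)m/\eps\le1/\zeta$.

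The bound on $a_K(S)$ gives $\gamma(Kr_S-Y_K(\delta(S)))\le\ln(\zeta^{-2})\le2\Lambda$, which is (b). For (c), the update rule and $z_j(e)\ge\zeta$ give
\[
\frac1\zeta\ge z_k(e)\ge\zeta\exp\Bigl(\eta\sum_{i=j}^{k-1}\bigl(\ell_i(e)/c_e-1\bigr)\Bigr).
\]
So the sum is at most $2\Lambda/\eta=\Gamma$.
\end{proof}

\end{document}
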